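# Robust consistency of covariate-specific ROC curves when the number of covariates is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-specific ROC curve is studied under a functional partially linear model with i.i.d. errors, enlarged by $r$ real covariates with unrestricted coefficients. A minimum distance estimator is shown to be strongly consistent, uniformly in the false positive rate, when an adversary replaces a prescribed number $o(n)$ of the $n$ observations. The covariate value must satisfy an estimability condition, which is shown to be necessary. Under mild regularity conditions, three regimes are covered. If $r/n\to0$, the design and the error law are otherwise arbitrary. If $\limsup r/n<1/2$, the design is arbitrary and the errors satisfy a condition on their characteristic function, which allows for heavy tails. If $\limsup r/n<1$, the covariates are affine images of i.i.d. sub-Gaussian variables and the error law is arbitrary. The three thresholds are sharp. The estimator is a theoretical construction, and no rates are obtained.

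*MSC:* 62F35, 62G35

*Keywords:* Functional covariates; High-dimensional regression; Robustness; ROC curves

## 1. Introduction

A diagnostic test declares a subject diseased when a marker exceeds a threshold. The ROC curve records the true and false positive rates obtained as the threshold moves. Since the marker may depend on other features of the subject, the curve is often computed conditionally on covariates, see Pepe (2003). The induced methodology does so by fitting a regression model in each population and then estimating the error distributions from the residuals. González-Manteiga et al. (2011) followed this route for nonparametric models and Inácio et al. (2012) for functional covariates. Robust versions are due to Inácio et al. (2021) and Bianco et al. (2022).

Theorem 1 of Bianco and Boente (2023) gives strong consistency of a robust induced ROC curve, of its area and of its Youden index under a functional partially linear model. It concerns uncontaminated samples and assumes consistent estimators of the error distributions and of the whole regression functions (their A3 and A4). Their Proposition 1 derives A3 from A4 when the fitted model has dimension $o(n)$. High-dimensional covariates are listed there as an open problem.

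This paper obtains the same three conclusions, for a new estimator, when the model also contains a number of covariates proportional to $n$. Their coefficients need not be sparse or bounded, so the regression function cannot be estimated consistently as a whole and residuals do not approximate the errors. No preliminary estimator is assumed, and $o(n)$ observations may be replaced after the sample has been inspected. We also determine how far the dimension can go. The critical ratio of dimension to sample size is $0$, $1/2$ or $1$, according to what is assumed about the design and the errors.

Section 2 presents the model and related work. Section 3 contains the proposal and its consistency, and Section 4 shows that the conditions are sharp. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. The ROC curve with many covariates

### 2.1. Model and basic notions

For the diseased and healthy populations, $j=D,H$, assume that

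$$y_{j,i}=\mu_{0,j}(\mathbf x_{j,i})+\mathbf w_{j,i}^t\gamma_j+\epsilon_{j,i},\qquad 1\le i\le n_j. \tag{1}$$

Here $\mathbf x=(V,\mathbf z)\in\mathcal S=L^2(0,1)\times[0,1]^q$. The function $\mu_{0,j}$ belongs to the linear space $\mathcal M$ of functions $\mu(\mathbf x)=\langle V,\beta\rangle+\eta(\mathbf z)$, with $\beta\in L^2(0,1)$ and $\eta$ Hölder continuous of some unknown order. The errors are i.i.d. with distribution $G_{0,j}$, which absorbs the scale and need not be centred.

The pair $(\mu_{0,j},G_{0,j})$ is fixed. The covariates, the dimension $r_j$ of $\mathbf w_{j,i}$ and the vector $\gamma_j$ may change with $n_j$. Random covariates are independent of the errors, and we argue conditionally on them. For $r_j=0$, (1) is the model of Bianco and Boente (2023).

The origin of $\mathbf w$ is placed at the profile of interest. The conditional ROC curve at $(\mathbf x,\mathbf w=\mathbf 0)$ is

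$$\mathrm{ROC}_{\mathbf x}(p)=1-G_{0,D}\big(\mu_{0,H}(\mathbf x)-\mu_{0,D}(\mathbf x)+G_{0,H}^{-1}(1-p)\big). \tag{2}$$

Its summaries are $\mathrm{AUC}_{\mathbf x}=\int_0^1\mathrm{ROC}_{\mathbf x}(p)\,dp$ and $\mathrm{YI}_{\mathbf x}=\sup_p\{\mathrm{ROC}_{\mathbf x}(p)-p\}$. If $\gamma_D=\gamma_H$, (2) is the curve at every value of $\mathbf w$.

Each sample is observed after at most $k_{n_j}$ of its triples $(y,\mathbf x,\mathbf w)$ have been replaced by arbitrary values, which may depend on all the data. The bound $k_n=o(n)$ is known. All assumptions refer to the data before replacement.

### 2.2. Residuals and dimension

Bickel and Freedman (1983) and Mammen (1996) showed that the residual distribution is distorted when many coefficients are fitted. For instance, with normal covariates and errors and $r/n\to\kappa$, least squares residuals have only a fraction $1-\kappa$ of the error variance. The induced curve then exaggerates the separation between the populations.

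For $M$-estimators and normal designs, El Karoui et al. (2013) described leave-one-out residuals as the errors plus normal noise. El Karoui and Purdom (2018) proposed to remove that noise by deconvolution. Their method relies on the form of the design and on a least squares estimate of the error variance, so it does not accommodate outliers or infinite variance. Neumeyer and Selk (2024) studied residual distributions in functional linear models that can be fitted consistently. Fan et al. (2026) treated general designs for a different target, the distribution of random coefficients. We know of no earlier consistency result for the error distribution, or for (2), under arbitrary designs of proportional dimension.

## 3. The proposal and its consistency

Each population is treated separately, so we omit $j$. Let $\mathbf W$ be the matrix with rows $\mathbf w_i^t$, and write $\boldsymbol\mu=(\mu(\mathbf x_i))_{i\le n}$. For $B\subset\{1,\dots,n\}$ and $v\in\mathbb R^n$, put

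$$\rho_B(v)=\frac1n\sum_{i\in B}\min(|v_i|,1),$$

and write $\rho$ when $B$ contains every index. For a subspace $L\subset\mathbb R^n$ and laws $P,Q$ on $\mathbb R^n$, define

$$d_L(v)=\inf_{\theta\in L}\rho(v-\theta),\qquad \Delta_L(P,Q)=\inf\mathbb E\,d_L(Y-Y'),$$

where the last infimum is over the couplings of $Y\sim P$ and $Y'\sim Q$. We drop the subscript when $L$ is the column space of $\mathbf W$. Thus $d$ is the minimum of a bounded regression loss, and $\Delta$ is a version of Ornstein's $\bar d$-distance that ignores $\mathbf W\gamma$. A function is *$d_L$-Lipschitz* if $|f(v)-f(v')|\le d_L(v-v')$.

Let $\mathcal M_\ell\subset\mathcal M$ be defined by $\|\beta\|\le\ell$, $\|\eta\|_\infty\le\ell$ and $|\eta(\mathbf z)-\eta(\mathbf z')|\le\ell\|\mathbf z-\mathbf z'\|_\infty^{1/\ell}$. This set is compact and metrizable under weak convergence of $\beta$ and uniform convergence of $\eta$.

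Let $\mathcal A_\ell$ consist of the laws whose characteristic function on $(0,\infty)$ has a holomorphic extension, bounded by $\ell$, to $\{t\in\mathbb C:|\mathrm{Im}\,t|<\min(\mathrm{Re}\,t,1)/\ell\}$. Set $\mathcal A=\bigcup_\ell\mathcal A_\ell$. This class contains every law with $\mathbb Ee^{c|\epsilon|}<\infty$ for some $c>0$. It also contains every normal scale mixture, such as the Student, Cauchy and slash laws, because $|\mathbb Ee^{-\sigma^2t^2/2}|\le1$ when $|\mathrm{Im}\,t|<\mathrm{Re}\,t$. It is closed under affine maps, convolutions and finite mixtures.

Put $\Theta_\ell=\mathcal M_\ell\times\mathcal G_\ell$, where $\mathcal G_\ell=\mathcal A_\ell$ under condition C3 below, and $\mathcal G_\ell$ is the set of all laws on $\mathbb R$ otherwise. Laws carry the weak topology. Fix a sequence $\vartheta_1,\vartheta_2,\dots$ containing a dense subset of each $\Theta_\ell$. For $\vartheta=(\mu,G)$, let $P_\vartheta=G^n+\boldsymbol\mu$, where $G^n+b$ denotes the product law shifted by $b$. Finally, set

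$$N_n=\sum_{s\le2k_n}\binom ns,\qquad \tau_n^2=\frac{\log(n^2N_n)}n,$$

so that $\tau_n\to0$. The following procedure uses the minimum distance ideas of Yatracos (1985) and Donoho and Liu (1988).

**Step 1.** For each set $K$ of at least $n-2k_n$ subjects, let $d_K(v)=\inf_\gamma\rho_K(v-\mathbf W\gamma)$. Form a family $\mathcal F_K$ with the functions $v\mapsto d_K(v/N)$, $N=1,\dots,n$. For each $a,b\le n$, add one $d_K$-Lipschitz function that maximizes $|P_{\vartheta_a}f-P_{\vartheta_b}f|$ to within $1/n$. It is chosen by a fixed rule that uses only the covariates of the subjects in $K$.

**Step 2.** Call $\vartheta$ *compatible* if there is a set $S$, with $|S|\le k_n$, such that $|f(y)-P_\vartheta f|\le\tau_n$ for all such $K$ disjoint from $S$ and all $f\in\mathcal F_K$. Let $(\widehat\mu,\widehat G)$ be a compatible element of $\Theta_\ell$ with $\ell$ minimal. If none exists, choose it arbitrarily.

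**Step 3.** Insert $(\widehat\mu_j,\widehat G_j)$, $j=D,H$, in (2) to obtain $\widehat{\mathrm{ROC}}_{\mathbf x}$, and from it $\widehat{\mathrm{AUC}}_{\mathbf x}$ and $\widehat{\mathrm{YI}}_{\mathbf x}$.

Let $\mathcal K\subset\mathcal S$ be a non-empty compact set, possibly a single point. We use the following assumptions.

- **B1** $G_{0,H}$ is strictly increasing on $\mathbb R$ and $G_{0,D}$ is continuous.
- **B2** The empirical distributions of $V_1,\dots,V_n$, $n\ge1$, form a tight family in $L^2(0,1)$.
- **B3** $\liminf_n d(\boldsymbol\mu)>0$ for every $\mu\in\mathcal M$ that does not vanish identically on $\mathcal K$.

B1 is weaker than A1 and A2 of Bianco and Boente (2023). B3 says that a change of the regression function at the target must be visible on a positive fraction of the subjects. The dimension is governed by any one of the next four conditions.

- **C1** $r/n\to0$.
- **C2** $\limsup r/n<1/2$, and $G_0$ has finite variance and a characteristic function that does not vanish identically on any interval.
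- **C3** $\limsup r/n<1/2$ and $G_0\in\mathcal A$.
- **C4** $\limsup r/n<1$ and $\mathbf w_i=\mathbf A(\mathbf u_i-\mathbf u_0)$, for an unknown non-random $r\times r$ matrix $\mathbf A$ and vector $\mathbf u_0$. The entries of $\mathbf u_1,\dots,\mathbf u_n$ are i.i.d., with a fixed sub-Gaussian law of mean $0$ and variance $1$.

Statements under C4 hold for almost every sequence of designs.

**Theorem 1.** *Assume (1) and B1. Suppose that each population satisfies B2, B3 and one of C1 to C4. Then, with probability one, as $n_D,n_H\to\infty$ and however the at most $k_{n_j}=o(n_j)$ observations are replaced,*

*(a)* $\sup_{\mathbf x\in\mathcal K}\sup_{0<p<1}|\widehat{\mathrm{ROC}}_{\mathbf x}(p)-\mathrm{ROC}_{\mathbf x}(p)|\to0$,

*(b)* $\sup_{\mathbf x\in\mathcal K}|\widehat{\mathrm{AUC}}_{\mathbf x}-\mathrm{AUC}_{\mathbf x}|\to0$,

*(c)* $\sup_{\mathbf x\in\mathcal K}|\widehat{\mathrm{YI}}_{\mathbf x}-\mathrm{YI}_{\mathbf x}|\to0$.

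The exceptional null set depends neither on the coefficients $\gamma_j$ nor on the choice made in Step 2.

### 3.1. Identification of the error distribution

The main step is to show that the unknown term $\mathbf W\gamma$ cannot disguise one error law as another.

**Theorem 2.** *Assume one of C1 to C4. Let $b_n\in\mathbb R^n$ and let $G'$ be a law, which belongs to $\mathcal A$ under C3. If*

$$\liminf_n\Delta(G_0^n+b_n,\,G'^n)=0,$$

*then $G'$ is a translate of $G_0$. Under C4, the null set of designs does not depend on $G'$ or $(b_n)$.*

The constant $1/2$ arises as follows. When $r/n$ stays below it, any design contains two disjoint groups of subjects, each of which predicts $\mathbf w_i^t\gamma$ for the remaining subjects with errors bounded in probability. Each remaining $\epsilon_i$ is therefore measured twice, with independent noises, as in the lemma of Kotlarski (1967). To keep this independence under contamination we use random pinning, a device due to Montanari (2008) and Raghavendra and Tan (2012). A related bound of $1/2$ on leverages appears in variance estimation, see Cattaneo et al. (2018).

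### 3.2. Covariate values at which the curve can be estimated

**Proposition 1.** *Let $\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. and independent of $\mathbf W$. Assume that $\limsup r/n<1$ and*

$$\liminf_n d(\mathbf 1)>0, \tag{3}$$

*where $\mathbf 1=(1,\dots,1)^t$. Then, almost surely, B2 holds and B3 holds for every compact subset of the support of $\mathbf x_1$.*

*Condition (3) holds if $r=0$, or if $\mathbf w_i=\mathbf 0$ for a fraction of the subjects bounded away from zero. It holds almost surely under C4 if $\|\mathbf u_0\|$ is bounded.*

Take $r=0$, which is the setting of Bianco and Boente (2023) with a Hölder nonparametric component. Conclusions (a) to (c) then hold on compact subsets of the common support under B1 alone. No moments are needed for the errors or for the functional covariate.

## 4. Sharpness of the conditions

In this section the healthy population is known, with $\mu_{0,H}=0$ and standard normal errors, and $\mathcal K=\{\mathbf x\}$. We say that the curve is *not estimable* if there are two values of $(\mu_{0,D},G_{0,D})$ with the following property. No estimator satisfies (a) of Theorem 1, even in probability, under both values, for all sequences of coefficients and all allowed replacements.

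**Theorem 3.**

*(a) For every $\kappa>0$, there is a design satisfying B2, B3 and $\limsup r/n<\kappa$ for which the curve is not estimable with $k_n=0$. The two error laws have positive densities and finite variances.*

*(b) For every $\kappa>1/2$, the same holds with two error laws that also have exponential moments and characteristic functions without zeros.*

*(c) If the $\mathbf w_i$ are i.i.d. standard normal vectors and $r\ge n-k_n$, then almost surely the curve is not estimable.*

*(d) If B3 fails, the curve is not estimable for some $k_n=o(n)$, even with known normal errors.*

By (a), dimension $o(n)$ is the limit when both the design and the errors are unrestricted. Parts (b) and (c) show that the constants $1/2$ and $1$ cannot be increased.

## 5. Final comments

The induced ROC curve can be estimated consistently and robustly in models too large for residuals to be informative one by one. The result has three limitations. First, the estimator is not a practical algorithm, and we give no rate of convergence. Second, B3 restricts the profile. Under C4 with $\mathbf A$ invertible, $\|\mathbf u_0\|$ is the Mahalanobis distance from the profile to the mean, and Proposition 1 requires it to be bounded. A randomly drawn profile is thus not covered unless $\gamma_D=\gamma_H$. Third, we do not know whether the finite variance in C2 can be dropped for laws outside $\mathcal A$.

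## A. Proofs

The index $n$ may run through a subsequence. We write $h(\delta)$ for positive functions that tend to $0$ with $\delta$ and depend neither on $n$ nor on the design. A subscript $K$ on a vector or matrix selects the rows in $K$, and $\mathbb R^S$ is the space of vectors supported on $S$. The characteristic functions of $G$ and $G'$ are $\phi$ and $\phi'$. We use five standard facts.

**(F1)** The functions $\rho_B$ and $d_L$ are subadditive, and multiplying their argument by $\lambda$ multiplies them by at most $\max(1,|\lambda|)$. Also $\rho_B(v)\le\|v_B\|/\sqrt n$. If $\rho_B(v)\le\delta^2\le1$, at most $\delta n$ indices in $B$ have $|v_i|>\delta$.

**(F2)** By Kantorovich duality (Villani, 2009, Theorem 5.10), $\Delta_L(P,Q)=\sup|Pf-Qf|$ over the $d_L$-Lipschitz functions. The pseudometric $\Delta_L$ does not increase under a common convolution, or a common scaling by $|\lambda|\le1$. Moreover, $\Delta_L(G^n,G'^n)\le\omega(G,G')$, where $\omega(G,G')=\inf\mathbb E\min(|\epsilon_1-\epsilon_1'|,1)$ metrizes weak convergence.

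**(F3)** If $Y$ has independent coordinates and $f$ is $d_L$-Lipschitz, then $\mathbb P(|f(Y)-\mathbb Ef(Y)|>\tau)\le2e^{-2n\tau^2}$ (McDiarmid, 1989). Note that $d_K=d_{L+\mathbb R^{K^c}}$ when $L$ is the column space of $\mathbf W$.

**(F4)** Given $N$ affine functions on a space of dimension less than $m\le N$, the set of those that are positive at a point takes at most $(eN/m)^m$ values. This follows from Sauer's lemma (van der Vaart and Wellner, 1996, Section 2.6).

**(F5)** Convergence $\mu_k\to\mu$ in $\mathcal M_\ell$ is uniform on compact subsets of $\mathcal S$. Under B2, it implies $\sup_n\rho(\boldsymbol\mu_k-\boldsymbol\mu)\to0$. Also $\sup_n\sup_{\mu\in\mathcal M_\ell}\rho(\boldsymbol\mu/N)\to0$ as $N\to\infty$.

The first lemma combines a submatrix of maximal volume with random sampling in the style of Haussler and Welzl (1987).

**Lemma A.1.** *Let $\dim L_n\le\kappa n$, $C_n\subset\{1,\dots,n\}$ and $0<\alpha<1$. There are sets $B_n\subset C_n$, with $|B_n|\le(\kappa+\alpha)n$ for large $n$, such that $v_n\in L_n$ and $\rho_{B_n}(v_n)\to0$ imply $\rho_{C_n}(v_n)\to0$. The implication also holds in probability for random $v_n$.*

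**Proof.** Take a matrix whose columns are a basis of $\{v_C:v\in L\}$, which we may assume is not $\{0\}$. Let $B^0$ index a square submatrix of full size with the largest absolute determinant. Then $|B^0|\le\kappa n$ and $v_C=Ev_{B^0}$ for $v\in L$. The matrix $E$ contains the identity, and all its maximal minors lie in $[-1,1]$. Hence its singular values are at least $1$, and the Cauchy–Binet formula gives $\det(E^tE)\le2^n$. For $0<\delta<1$, we can therefore write

$$E=E_1+E_2,\qquad\|E_1\|\le\delta^{-1/2},\qquad\operatorname{rank}E_2\le n/\log_2(1/\delta).$$

Let $\mathcal U$ be the union of the spaces $\operatorname{range}(E_2)+E\,\mathbb R^S$ over $S\subset B^0$ with $|S|\le\delta n$. Fix a rational $\tau\in(0,1)$. By (F4), for large $n$ there are at most $e^{h(\delta)n}$ sets of the form $\{i:|u_i|>\tau\}$ with $u\in\mathcal U$. Choose $\delta=\delta(\tau)$ such that $h(\delta)<\alpha\tau/32$ and $\delta^2+\delta^{1/2}<\alpha\tau^2/4$.

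Let $R$ contain each element of $C$ independently with probability $\alpha/2$. A set of size at least $\tau n$ meets $R$ in fewer than $\alpha\tau n/4$ points with probability at most $e^{-\alpha\tau n/16}$. By the Borel–Cantelli lemma, we can fix $R=R_n$ so that, for every $\tau$ and all large $n$, $|R|\le\alpha n$ and this happens to none of the sets above. Put $B=B^0\cup R$.

Suppose that $v\in L$ and $\rho_B(v)\le\delta^2$. Then $v_{B^0}$ is the sum of a vector $b$ with $\|b\|_\infty\le\delta$ and a vector with at most $\delta n$ non-zero entries. Thus $v_C=E_1b+u$, with $u\in\mathcal U$ and $\rho_C(E_1b)\le\delta^{1/2}$. It follows that $\rho_R(u)<\alpha\tau^2/4$. So $\{i:|u_i|>\tau\}$ meets $R$ in fewer than $\alpha\tau n/4$ points, and it must have fewer than $\tau n$ elements. Therefore $\rho_C(v)\le3\tau$, which proves both assertions. □

**Lemma A.2.** *Let $\limsup\dim L_n/n<1$.*

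*(a) If $\epsilon\sim G_n^n$ and $\mathbb E\,d_L(\epsilon)\to0$, then $\epsilon_1-a_n\to0$ in probability for some constants $a_n$.*

*(b) Let $\zeta\sim Q_n$ be either a non-random vector or $N(0,\sigma^2\mathbf I_n)$. If $\Delta_L(G^n,G^n*Q_n)\to0$, then $\mathbb E\,d_L(\zeta)\to0$.*

**Proof.** (a) Take $B$ from Lemma A.1, with $C=\{1,\dots,n\}$ and $\limsup|B|/n<1$. Obtain $\epsilon^*$ from $\epsilon$ by resampling the coordinates outside $B$. Since $\mathbb E\,d_L(\epsilon-\epsilon^*)\to0$, there is a random $v\in L$ with $\mathbb E\rho(\epsilon-\epsilon^*-v)\to0$. Then $\rho_B(v)$, hence $\rho(v)$, hence $\rho(\epsilon-\epsilon^*)$ tend to $0$ in probability. This means that $\epsilon_1-\epsilon_2\to0$ in probability, and we take $a_n$ to be a median of $G_n$.

(b) By convolution and the triangle inequality, $\Delta_L(G^n,G^n*Q_n^{*m})\to0$ for every $m$. The vector $N\zeta$ has law $Q_n^{*m}$, with $m=N$ or $m=N^2$. Scaling by $1/N$ gives $\mathbb E\,d_L(\epsilon/N+\zeta)\le\mathbb E\,d_L(\epsilon/N)+o(1)$. Hence $\limsup\mathbb E\,d_L(\zeta)\le2\,\mathbb E\min(|\epsilon_1|/N,1)$. Let $N\to\infty$. □

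Given $G$ and $G'$, choose a non-decreasing unbounded $\Psi\ge0$ with $\mathbb E\Psi(|\epsilon_1|)\le1$ under both laws. The set $\mathcal T=\{v:\sum_i\Psi(|v_i|)\le2n\}$ has probability tending to one under $G^n$ and $G'^n$. Each of its elements has at most $2n/\Psi(T)$ coordinates larger than $T$ in absolute value.

**Lemma A.3.** *Let $B\subset\{1,\dots,n\}$ and $1/n\le\delta\le1/2$. There is a family $\mathcal P$ of at most $e^{h(\delta)n}$ Borel maps from $\mathbb R^B$ to $\mathbb R^r$, depending on $\mathbf W$ only through $\mathbf W_B$, with the following property. If $v\in\mathcal T$ and $\rho(v-v'-\mathbf W\gamma_0)\le\delta^2$, there are $g,g'\in\mathcal P$ and $\tilde v\in\mathcal T$ such that $\gamma=g(v_B)$ and $\gamma'=g'(v'_B)$ satisfy*

$$\rho_B\big(\mathbf W(\gamma-\gamma'-\gamma_0)\big)\le2\delta, \tag{A.1}$$

$$|\mathbf w_i^t\gamma|\le|v_i|+|\tilde v_i|+1\quad\text{for all but at most }\delta n\text{ indices }i\in B. \tag{A.2}$$

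**Proof.** For $S\subset B$ with $|S|\le\delta n$, put $K=B\setminus S$ and $\mathbf Q=\mathbf I-\mathbf W_K\mathbf W_K^+$, where $+$ denotes the pseudoinverse. For $a\in\{0,1/n,\dots,(n-1)/n\}$, let $[v]=\lfloor\mathbf Qv_K+a\mathbf 1\rfloor$, coordinatewise. For each $S$, $a$ and integer vector $m$, fix $\tilde v(m)\in\mathcal T$, chosen so that $[\tilde v(m)]=m$ whenever this is possible. Let $\mathcal P$ consist of the maps

$$g_{S,a,\nu}(v_B)=\mathbf W_K^+\big\{v_K-\tilde v([v]+\nu)_K\big\},$$

where $\nu$ is an integer vector with $\|\nu\|_1\le k=\lfloor\delta n+1\rfloor$. Their number is at most $(e/\delta)^{\delta n}\,n\,2^k\binom{n+k}k\le e^{h(\delta)n}$.

Given $v,v',\gamma_0$, let $S$ contain the indices in $B$ at which $u=v-v'-\mathbf W\gamma_0$ exceeds $\delta$ in absolute value. Then $\|u_K\|\le\delta\sqrt n$, so $\|\mathbf Q(v-v')_K\|_1\le\delta n$. For real $s,s'$, the average over $a$ of $|\lfloor s+a\rfloor-\lfloor s'+a\rfloor|$ equals $|\lfloor ns\rfloor-\lfloor ns'\rfloor|/n\le|s-s'|+1/n$. Hence some $a$ gives $\|[v]-[v']\|_1\le\delta n+1$.

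Take $g=g_{S,a,0}$ and $g'=g_{S,a,[v]-[v']}$. Both subtract the same vector $\tilde v=\tilde v([v])$. Thus $\mathbf W_K(\gamma-\gamma'-\gamma_0)=(\mathbf I-\mathbf Q)u_K$, which gives (A.1). Finally, $\mathbf W_K\gamma=(v-\tilde v)_K-\mathbf Q(v-\tilde v)_K$. The entries of the last term are less than $1$ in absolute value because $[\tilde v]=[v]$. This gives (A.2). □

Below, a bar denotes rounding to the nearest point of $m^{-1}\mathbb Z\cap[-m,m]$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

**Lemma A.4.** *For each $n$, let $B_0,B_1,B_2$ be disjoint, with $\liminf|B_0|/n>0$. Let $(\epsilon,\epsilon')$ be a coupling of $G^n$ and $G'^n$, and let $J$ be a random variable with $e^{o(n)}$ possible values. Let $\iota$ be uniform on $B_0$ and independent of $(\epsilon,\epsilon',J)$. Put $\xi^0=\epsilon$ and $\xi'^0=\epsilon'$. For $s=1,2$, suppose that*

- *$\xi^s$ is a function of $(J,\epsilon_{B_s})$ and $\xi'^s$ is a function of $(J,\epsilon'_{B_s})$;*
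- *$\xi^s_\iota$ and $\xi'^s_\iota$ are bounded in probability;*
- *$(\xi^0_\iota-\xi^s_\iota)-(\xi'^0_\iota-\xi'^s_\iota)\to0$ in probability.*

*Then there are jointly defined triples $(X_0,X_1,X_2)$ and $(X'_0,X'_1,X'_2)$, each with independent components, such that $X_0\sim G$, $X'_0\sim G'$ and $X_0-X_s=X'_0-X'_s$ for $s=1,2$.*

**Proof.** Choose positive integers $k_0=o(n)$ with $\mathsf H(J)\le k_0$, and let $m\to\infty$ so slowly that $m^mk_0=o(n)$. Let $\Xi_i$ collect the six rounded values at index $i$. Its entropy is at most $c_m=6\log(2m^2+1)$. Let $i_1,i_2,\dots$ be independent copies of $\iota$. All information quantities are conditional on these indices and on $\iota$.

Put $F_k=(J,\Xi_{i_1},\dots,\Xi_{i_k})$ and $a_k=\mathsf H(\Xi_\iota\mid F_k)$. The sequence $a_k$ is non-increasing and lies in $[0,c_m]$. So some $k\in\{k_0,mk_0,\dots,m^{m-1}k_0\}$ satisfies $a_k-a_{mk}\le c_m/m$. For $F=F_k$ we have $\mathsf H(F)\le k(1+c_m)=o(n)$.

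Fix $s\in\{1,2\}$, let $R=\bar\xi^s$, and let $Y$ consist of the coordinates of $\epsilon$ outside $B_s$. Since $Y$ and $\epsilon_{B_s}$ are independent,

$$\mathsf I(R;Y\mid F)\le\mathsf I(\epsilon_{B_s};Y\mid F)\le\mathsf I(\epsilon_{B_s};F\mid Y)\le\mathsf H(F).$$

Apply the chain rule to $R_{i_{k+1}},\dots,R_{i_{mk}}$. It gives $l\in[k,mk)$ such that $Z=(R_{i_{k+1}},\dots,R_{i_l})$ satisfies $\mathsf I(R_\iota;Y\mid F,Z)\le(1+c_m)/(m-1)$. Also $\mathsf I(R_\iota;Z\mid F)\le a_k-a_{mk}$. Adding these bounds yields $\mathsf I(R_\iota;Y\mid F)\to0$. The other two members of the first triple are functions of $(Y,J,\iota)$. Moreover, the independence of the errors gives $\mathsf I(\epsilon_\iota;F)\le\mathsf H(F)/|B_0|\to0$. The same bounds hold for the primed variables, with the same $F$.

Let $Q$ be the conditional law of $\Xi_\iota$ given $F$ and the indices. Let $D_n$ be the sum of the following quantities under $Q$:

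- the total variation distances between each triple and the product of its marginals;
- the total variation distances between the laws of $\bar\xi^0_\iota,\bar\xi'^0_\iota$ and the rounded versions of $G,G'$;
- the expectations of $\min(|\bar\xi^0_\iota-\bar\xi^s_\iota-\bar\xi'^0_\iota+\bar\xi'^s_\iota|,1)$, for $s=1,2$.

By Pinsker's inequality and the hypotheses, $\mathbb ED_n\to0$. By tightness, there is a non-decreasing unbounded $\Psi_1\ge0$ with $\sup_n\mathbb E\Psi_1(\|\Xi_\iota\|)\le1$. Markov's inequality provides a value of the conditioning variables at which $D_n\le3\,\mathbb ED_n$ and $\int\Psi_1(\|\cdot\|)\,dQ\le3$. The selected laws are tight, and any weak limit point has the required properties. □

Under C4, let $\mathbf U$ have rows $\mathbf u_i^t$, and let $d^\circ$ and $\Delta^\circ$ refer to its column space.

**Lemma A.5.** *Under C4 there is $\alpha>0$ such that the following hold almost surely.*

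*(a) For large $n$, $\alpha\sqrt n\|\gamma\|\le\|\mathbf U_K\gamma\|\le\alpha^{-1}\sqrt n\|\gamma\|$ for all $\gamma$ and all $K$ with $|K|\ge(1-2\alpha)n$.*

*(b) $\liminf\Delta^\circ(G^n,G'^n)>0$ for all pairs $G\ne G'$. In particular, $\liminf d^\circ(\mathbf 1)>0$.*

**Proof.** (a) For an $N\times r$ submatrix with $N\ge r$, Theorem 1.1 of Rudelson and Vershynin (2009) bounds the smallest singular value by

$$\mathbb P\big(s_{\min}\le t(\sqrt N-\sqrt{r-1})\big)\le(Ct)^{N-r+1}+e^{-cN}.$$

Their Proposition 2.3 gives $\|\mathbf U\|\le C'\sqrt n$ outside an event of exponentially small probability. Take $t=1/(2C)$ and a union bound over the at most $e^{h(\alpha)n}$ sets $K$, with $\alpha$ small.

(b) Fix $G\neq G'$, and suppose first that the matrices for different $n$ are independent. Let $A$ contain the last $\lceil\alpha n\rceil$ indices and $B$ the others. Condition on all the matrices $\mathbf U_B$. For rational $\delta$, take $\mathcal P$ from Lemma A.3 applied to $\mathbf U$. Let $\mathcal Z_\delta$ be the set of vectors with at most $1/\delta$ non-zero entries, all in $n^{-1}\mathbb Z\cap[-n,n]$. Its size is polynomial in $n$. Put $\chi(\gamma)=\mathbb E\exp(\mathrm i\,\mathbf u^t\gamma)$ for a generic row $\mathbf u$.

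For rational $t$ and $\epsilon\sim G^n$, apply Hoeffding's inequality conditionally on $\epsilon_B$. Outside an event of exponentially small probability,

$$\Big|\frac1{|A|}\sum_{i\in A}e^{\mathrm it\{\epsilon_i+\mathbf u_i^t(\zeta-g(\epsilon_B))\}}-\phi(t)\chi\big(t(\zeta-g(\epsilon_B))\big)\Big|\le4\sqrt{h(\delta)/\alpha} \tag{A.3}$$

for all $g\in\mathcal P$ and $\zeta\in\mathcal Z_\delta$. Hence, for almost every design, the conditional probability of (A.3) tends to one for all rational $\delta$ and $t$. The same holds for $G'$. Fix such a design that also satisfies (a), and suppose that $\Delta^\circ(G^n,G'^n)\to0$ along a subsequence.

Take nearly optimal couplings and use a diagonal argument. This gives $\delta=\delta_n\to0$, with $\delta_n\ge1/n$, and realizations $v,v'\in\mathcal T$ with $\rho(v-v'-\mathbf U\gamma_0)\le\delta^2$ for some $\gamma_0$. For each rational $t$, they eventually satisfy (A.3) and its primed version. Let $\gamma,\gamma'$ be given by Lemma A.3. By (a), (A.2) and the definition of $\mathcal T$, the vectors $\gamma$ and $\gamma_0$ are bounded. By (a) and (A.1), $\|\gamma-\gamma'-\gamma_0\|\to0$. Thus $\gamma'$ is bounded and $\rho((v-\mathbf U\gamma)-(v'-\mathbf U\gamma'))\to0$. Now (A.3) yields

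$$\phi(t)\chi(t(\zeta-\gamma))-\phi'(t)\chi(t(\zeta-\gamma'))\to0, \tag{A.4}$$

uniformly over $\zeta\in\mathcal Z_\delta$. Since $\chi$ is $1$-Lipschitz, (A.4) extends to any bounded sequence of vectors $\zeta$ with at most $1/\delta$ non-zero entries.

The set $I=\{l:\max(|\gamma_l|,|\gamma'_l|)>\delta^{1/3}\}$ eventually has at most $1/\delta$ elements. Write $\gamma_I$ for $\gamma$ with its other entries set to zero. By Lindeberg's theorem, along a subsequence $\mathbf u^t\gamma_{I^c}$ and $\mathbf u^t\gamma'_{I^c}$ tend to $N(0,\sigma^2)$ and $N(0,\sigma'^2)$. We may also assume that $\mathbf u^t(\gamma-\gamma')_I$ tends to a law with characteristic function $\lambda$. This law has mean zero, since the variances are bounded. Taking $\zeta=\gamma_I$ and $\zeta=\gamma'_I$ in (A.4) gives

$$\phi(t)e^{-\sigma^2t^2/2}=\lambda(t)\phi'(t)e^{-\sigma'^2t^2/2},\qquad\overline{\lambda(t)}\phi(t)e^{-\sigma^2t^2/2}=\phi'(t)e^{-\sigma'^2t^2/2}.$$

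So $|\lambda|=1$ near $0$. The limit law is then a point mass with mean zero, and $\lambda\equiv1$. Consequently, one of $G,G'$ is the convolution of the other with a centred normal law. By parts (b) and (a) of Lemma A.2, that normal law is degenerate. This contradicts $G\ne G'$.

The distance $\Delta^\circ(G^n,G'^n)$ is upper semicontinuous in $\mathbf U$, hence measurable. By Fubini's theorem and the zero–one law, its lower limit is almost surely a constant $2c>0$. The second Borel–Cantelli lemma gives $\sum_n\mathbb P(\Delta^\circ(G^n,G'^n)<c)<\infty$. This sum does not involve the joint law across $n$, so the lower limit is almost surely at least $c$ in general. By (F2), it is then at least $c/2$ for all pairs in a fixed neighbourhood of $(G,G')$. Countably many such neighbourhoods cover the pairs of distinct laws, so one null set suffices. For the last assertion, take point masses at $0$ and $1$. □

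**Proof of Theorem 2.** Write $G=G_0$ and pass to a subsequence along which the distance tends to zero. Under C1 to C3, append $b_n$ and $\mathbf 1$ to the columns of $\mathbf W$, and let $L$ be the resulting column space. There are then couplings and random vectors $\theta=\mathbf W\gamma_0$ such that

$$\mathbb P\big(\rho(\epsilon-\epsilon'-\theta)\le\delta_n^2\big)\to1,\qquad\text{where }1/n\le\delta_n\to0. \tag{A.5}$$

*Case C1.* If $m\to\infty$ slowly enough, (F4) shows that the rounded vector $\bar\theta$ takes $e^{o(n)}$ values. Hence $\sum_i\mathsf I(\epsilon_i;\bar\theta)\le\mathsf H(\bar\theta)=o(n)$, and likewise for $\epsilon'$. For a uniform index $\iota$, the triple $(\epsilon_\iota,\epsilon'_\iota,\bar\theta_\iota)$ is tight by (A.5). By Pinsker's inequality, any limit $(X,X',T)$ has $T$ independent of $X$ and also independent of $X'$. Moreover, $X=X'+T$. If $\lambda$ is the characteristic function of $T$, then $\phi=\lambda\phi'$ and $\phi'=\overline\lambda\phi$. So $|\lambda|=1$ near $0$, and $T$ is constant.

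*Cases C2 and C3: frequencies near zero.* Apply Lemma A.1 with a small $\alpha$, first to the set of all indices to obtain $B_1$, and then to $B_1^c$ to obtain $B_2$. Since $\limsup r/n<1/2$, the remaining set $B_0$ satisfies $\liminf|B_0|/n>0$.

Apply Lemma A.3 to $B_1$ and $B_2$ on the event that $\epsilon\in\mathcal T$ and the inequality in (A.5) holds. Let $J$ record the four selected maps, with a fixed choice outside this event. Let $\xi^s,\xi'^s$ be the vectors $\mathbf W\gamma,\mathbf W\gamma'$ obtained from $B_s$.

By (A.1) and Lemma A.1, $\rho_{B_0}(\xi^s-\xi'^s-\theta)\to0$ in probability. For any $\lambda_n\to0$, (A.2) gives $\rho_{B_s}(\lambda_n\xi^s)\to0$ in probability, and therefore $\rho_{B_0}(\lambda_n\xi^s)\to0$ in probability. Thus $\xi^s_\iota$ is bounded in probability. By (A.5), so is $\xi'^s_\iota$, and Lemma A.4 applies.

Let $\chi_s,\chi'_s$ be the characteristic functions of $-X_s,-X'_s$. Then

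$$\phi(t_1+t_2)\chi_1(t_1)\chi_2(t_2)=\phi'(t_1+t_2)\chi'_1(t_1)\chi'_2(t_2).$$

No factor vanishes near the origin. As in Kotlarski (1967), divide this identity by its special cases $t_1=0$ and $t_2=0$. The ratio $\psi=\phi'/\phi$ then satisfies $\psi(t_1+t_2)=\psi(t_1)\psi(t_2)$ near $0$. It is continuous and $\psi(-t)=\overline{\psi(t)}$. So, for some real $a$,

$$\phi'(t)=e^{\mathrm iat}\phi(t)\quad\text{in a neighbourhood of }0. \tag{A.6}$$

Under C3, both sides are analytic on $(0,\infty)$, and (A.6) extends to $\mathbb R$.

*Case C2: the remaining frequencies.* By (A.6), $G'$ has finite variance. Since $\mathbf 1\in L$, we may centre both laws, and then $\phi=\phi'$ near $0$. Let $\mathbf M$ and $\mathbf M_S$ be the projections onto $L^\perp$ and $(L+\mathbb R^S)^\perp$. By (A.5), with probability tending to one there is $S$, with $|S|\le\delta_nn$, such that $\|\mathbf M_S(\epsilon-\epsilon')\|\le\delta_n\sqrt n$. We claim that

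$$\max_{|S|\le\delta_nn}\|(\mathbf M-\mathbf M_S)\epsilon\|=o_{\mathbb P}(\sqrt n).$$

Write each $\epsilon_i$ as a bounded centred variable plus a remainder with arbitrarily small second moment. Projection does not increase the norm of the remainder. For the bounded part, there are $e^{o(n)}$ projections $\mathbf M-\mathbf M_S$, each of rank at most $\delta_nn$. The unit sphere of each range has a $1/2$-net of at most $5^{\delta_nn}$ points, so Hoeffding's inequality and a union bound prove the claim. It also holds for $\epsilon'$. Hence $\mathbb E\rho(\mathbf M(\epsilon-\epsilon'))\to0$.

For some $\alpha>0$, eventually $\operatorname{tr}\mathbf M\ge(1/2+2\alpha)n$. So at least $\alpha n$ indices have $M_{ii}\ge1/2+\alpha$. Among them choose $i=i_n$ such that $(\mathbf M(\epsilon-\epsilon'))_i\to0$ in probability. With $c_l=M_{il}/M_{ii}$, we have $\sum_{l\ne i}c_l^2=1/M_{ii}-1\le c^2$ for a constant $c\in(0,1)$, and

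$$\phi(t)\prod_{l\ne i}\phi(c_lt)-\phi'(t)\prod_{l\ne i}\phi'(c_lt)\to0.$$

Suppose that $\phi=\phi'$ on $[-T,T]$, and let $|t|\le T/c$. The two products then coincide. Choose $s_0,C>0$ with $|\phi(s)|\ge e^{-Cs^2}$ for $|s|\le s_0$. There is a fixed $N$ such that all but the $N$ largest $|c_l|$ satisfy $|c_l|T/c\le s_0$. The product of the corresponding factors has modulus at least $e^{-Ct^2}$. Along a subsequence, the product of the other $N$ factors converges to $\prod_{l\le N}\phi(c_l^*t)$, whose zero set is nowhere dense by C2. So $\phi=\phi'$ on a dense subset of $[-T/c,T/c]$, hence on the whole interval. Iteration gives $\phi=\phi'$.

*Case C4.* Fix a design satisfying Lemma A.5. There are couplings and random scalars $c$ such that

$$\mathbb E\,d^\circ(\epsilon+b_n-\epsilon'-c\mathbf 1)\to0. \tag{A.7}$$

We first remove $c$. Subtracting two independent copies gives $\mathbb E\,d^\circ(\zeta-\zeta'-\tilde c\mathbf 1)\to0$. Each of $\zeta,\zeta'$ has i.i.d. entries with a fixed symmetric law, and $\tilde c$ is the difference of two copies of $c$. Let $T_n\to\infty$. On the event $|\tilde c|\ge T_n\ge1$,

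$$d^\circ(\mathbf 1)\le\rho\big((\zeta-\zeta')/T_n\big)+d^\circ(\zeta-\zeta'-\tilde c\mathbf 1).$$

The right side tends to zero in probability and $\liminf d^\circ(\mathbf 1)>0$, so $\tilde c$ is tight.

Let $c_0$ lie in the support of a subsequential limit law of $\tilde c$. For every $\delta>0$, the event $d^\circ(\zeta-\zeta'-c_0\mathbf 1)\le\delta$ eventually has probability bounded away from zero. By (F3), for large $n$ every $d^\circ$-Lipschitz $f$ satisfies $|\mathbb Ef(\zeta)-\mathbb Ef(\zeta'+c_0\mathbf 1)|\le3\delta$. By (F2) and Lemma A.5(b), $\zeta_1$ and $\zeta'_1+c_0$ have the same law. Symmetry forces $c_0=0$. Thus $\tilde c\to0$ in probability, so $c$ can be replaced by its median and absorbed in $b_n$.

Now take $t_1+\dots+t_N=0$ and combine $N$ independent copies of (A.7) with these weights. The vector $b_n$ cancels. By Lemma A.5(b), the two weighted sums of errors have the same law, so

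$$\prod_l\phi(t_l)=\prod_l\phi'(t_l).$$

Such identities determine a law up to translation (Adler and Konheim, 1962). Explicitly, the cases $N=2,3$ give (A.6). The weights $t,-t/N,\dots,-t/N$, with $N$ large, then give $\phi'(t)=e^{\mathrm iat}\phi(t)$ for every $t$. □

**Proof of Theorem 1.** Fix one population and put $\vartheta_0=(\mu_0,G_0)$. Compute the families $\mathcal F_K$ from the original covariates. Together they contain at most $2n^2N_n$ functions, each invariant under the addition of $\mathbf W\gamma$. By (F3), the probability that one of them has $|f(y)-P_{\vartheta_0}f|>\tau_n$ on the original data is at most $4/n^2$. Almost surely, this occurs for only finitely many $n$. The rest of the argument is deterministic.

Let $O$ be the set of replaced subjects. For large $n$, $\vartheta_0$ is compatible, with $S=O$. Hence $\widehat\vartheta=(\widehat\mu,\widehat G)$ lies in a fixed $\Theta_\ell$ that contains $\vartheta_0$. Let $S$ be a set that makes $\widehat\vartheta$ compatible, and put $K=(S\cup O)^c$. No subject in $K$ was altered, so

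$$|P_{\widehat\vartheta}f-P_{\vartheta_0}f|\le2\tau_n\quad\text{for all }f\in\mathcal F_K,\qquad\text{and}\qquad d-2k_n/n\le d_K\le d. \tag{A.8}$$

We first show that $\widehat G$ is tight. Let $\epsilon^*\sim\widehat G^n$. Applying (A.8) to $d_K(\cdot/N)$ and using (F5) gives

$$\lim_{N\to\infty}\limsup_n\mathbb E\,d(\epsilon^*/N)=0.$$

If tightness fails, then along a subsequence $\mathbb P(|\epsilon^*_1|>T_n)\ge c>0$ for some $T_n\to\infty$. The display gives $\mathbb E\,d(\epsilon^*/T_n)\to0$. By Lemma A.2(a), $\epsilon^*_1/T_n-a_n\to0$ in probability, and necessarily $\liminf|a_n|\ge1$. Then $d(a_n\mathbf 1)\to0$, so $d(\mathbf 1)\to0$. This contradicts B3 for $\mu\equiv1$.

By Montel's theorem, $\mathcal A_\ell$ is weakly closed. Thus every subsequence has a further subsequence along which $\widehat\vartheta\to\vartheta=(\mu,G')\in\Theta_\ell$. For fixed $a,b$, (F2) and (A.8) give

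$$\Delta(P_{\vartheta_a},P_{\vartheta_b})\le\Delta(P_{\vartheta_a},P_{\widehat\vartheta})+\Delta(P_{\vartheta_0},P_{\vartheta_b})+o(1).$$

Choose $\vartheta_a,\vartheta_b\in\Theta_\ell$ arbitrarily close to $\vartheta,\vartheta_0$. By (F2) and (F5), we obtain $\Delta(P_\vartheta,P_{\vartheta_0})\to0$. Theorem 2 gives $G'=G_0(\cdot-c)$ for some $c$. Lemma A.2(b) then yields $d(\boldsymbol\mu+c\mathbf 1-\boldsymbol\mu_0)\to0$, so $\mu+c=\mu_0$ on $\mathcal K$ by B3. Since $\widehat\mu\to\mu$ uniformly on $\mathcal K$ and the first subsequence was arbitrary,

$$\sup_{\mathbf x\in\mathcal K}\omega\big(\widehat G(\cdot-\widehat\mu(\mathbf x)),\,G_0(\cdot-\mu_0(\mathbf x))\big)\to0. \tag{A.9}$$

Finally, consider the map $(F_D,F_H)\mapsto1-F_D(F_H^{-1}(1-\cdot))$ at a pair satisfying B1. Weak convergence to this pair implies convergence of all the healthy quantiles and uniform convergence of the diseased distribution functions. So the curves converge pointwise. They are monotone with values in $[0,1]$, and the limit is continuous with end values $0$ and $1$. Hence the convergence is uniform. The map is thus continuous at each of the true conditional pairs, and these form a compact set as $\mathbf x$ ranges over $\mathcal K$. Therefore (A.9) implies (a). The errors in (b) and (c) are bounded by the error in (a). □

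**Proof of Proposition 1.** The empirical distributions of the $V_i$ converge weakly almost surely, which gives B2. Condition on $\mathbf W$. By (F3), almost surely $d(\boldsymbol\mu)-\mathbb E\,d(\boldsymbol\mu)\to0$ on a countable dense subset of every $\mathcal M_\ell$. By (F5) and dominated convergence, this extends to all of $\mathcal M$. If $\liminf d(\boldsymbol\mu)=0$, Lemma A.2(a) shows that $\mu(\mathbf x_1)$ is almost surely constant. The constant is zero by (3). By continuity, $\mu$ vanishes on the support.

In the first two cases listed, (3) is immediate. Under C4, its failure would give, along a subsequence, $\rho((1+\mathbf u_0^t\gamma_n)\mathbf 1-\mathbf U\gamma_n)\to0$ for some $\gamma_n$. Lemma A.5(b) forces $\mathbf u_0^t\gamma_n\to-1$. Then $\rho(\mathbf U\gamma_n)\to0$, so $\|\gamma_n\|\to0$ by Lemma A.5(a). This is impossible when $\|\mathbf u_0\|$ is bounded. □

**Proof of Theorem 3.** Let $L$ be the column space of $\mathbf W$. In (a) to (c), take $\mu_{0,D}=0$, so that distinct error laws give distinct curves. Suppose that $G^n$ and $G'^n$ induce the same law on $L^\perp$. They can then be coupled so that $\epsilon-\epsilon'\in L$. Give $\mathbf W\gamma$ a spherical normal distribution on $L$ with scale $R$. The two laws of the data are within $\mathbb E\min(\|\epsilon-\epsilon'\|/R,1)$ in total variation, which is below $1/n$ for large $R$. An estimator consistent along all sequences of coefficients would be consistent under both mixtures, which is impossible.

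In (a) and (b), we take i.i.d. $\mathbf x_i$ with $\mathbf x$ in their support and verify (3), so that Proposition 1 gives B2 and B3. Subjects left over after forming blocks each receive a free coefficient.

(a) The example adapts those on higher-order correlations in Jaming and Kolountzakis (2003). Form blocks of size $N>\max(1,1/\kappa)$. Let $L$ be spanned, in each block, by $v=(1,\dots,1,-1)$. Then $r/n\to1/N$, and (3) holds because $\max(|1-c|,|1+c|)\ge1$ for every $c$.

Let $f$ be the standard normal density convolved with the density proportional to $\{\sin(s/4)/s\}^4$. It is positive, has finite variance, and its characteristic function $\psi$ vanishes outside $(-1,1)$. The densities $f(s)\{1\pm\frac12\cos(Ns)\}$ have characteristic functions

$$\phi_\pm(t)=\psi(t)\pm\tfrac14\{\psi(t-N)+\psi(t+N)\}.$$

Suppose that $\sum_lv_lt_l=0$. Both products $\prod_l\phi_\pm(t_l)$ vanish unless $|t_l-Nm_l|<1$ for some $m_l\in\{-1,0,1\}$ and every $l$. In that case $|\sum_lv_lm_l|<1$, so an even number of the $m_l$ are non-zero and the products again agree. The two laws on $L^\perp$ therefore coincide.

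(b) The example is in the spirit of the identically distributed linear forms in Kagan et al. (1973). Form $\lfloor\alpha n\rfloor$ blocks of size four and arrange the other subjects in pairs. Let $L^\perp$ be spanned by $(3,4,5,-6)$ in each block of four and by $(1,-1)$ in each pair. Then $r/n\to1/2+\alpha$, which is below $\min(\kappa,1)$ for small $\alpha$. Since $3+4+5-6=6$, every vector in $\mathbf 1+L$ has an entry of modulus at least $1/3$ in each block of four. This gives (3).

The cubes of the entries of each spanning vector sum to zero. Hence the functions

$$\phi_a(t)=\frac{e^{-t^2/2+\mathrm iat^3}}{1+t^2}$$

induce the same law on $L^\perp$, provided that they are characteristic functions. To check this, let $g_a$ be the inverse Fourier transform of the numerator, which is real. Shift the contour to $\mathrm{Im}\,t=\pm2$, as is allowed for $|a|<1/12$. Dominated convergence gives $\sup_se^{2|s|}|g_a(s)-g_0(s)|\to0$ as $a\to0$.

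The Laplace density $\lambda$ satisfies $e^{-|u|}\le\lambda(s-u)/\lambda(s)\le e^{|u|}$. Therefore $\lambda*g_0$ lies between two positive multiples of $\lambda$, while $|\lambda*(g_a-g_0)|\le o(1)\lambda$. For small $a\neq0$, $\lambda*g_a$ is thus a positive density with an exponential moment and characteristic function $\phi_a$. Use $\phi_0$ and $\phi_a$.

(c) Replace the last $k_n$ markers by zero. The first $n-k_n$ rows of $\mathbf W$ are almost surely linearly independent. The opening argument applies to these rows, with $L^\perp=\{0\}$ and any two error laws.

(d) There are $\mu\in\mathcal M$, with $\mu(\mathbf x)\ne0$, and coefficients $\gamma_n$ such that $\delta_n=\rho(\boldsymbol\mu+\mathbf W\gamma_n)\to0$ along a subsequence. With standard normal errors, couple the samples generated by $(0,0)$ and $(\mu,\gamma_n)$ maximally in each coordinate. The expected number of differing markers is at most $n\delta_n$. Put $k_n=\lceil n\sqrt{\delta_n}\rceil$ on the subsequence and $k_n=0$ elsewhere. Along the subsequence, one sample can be turned into the other with probability tending to one, although their curves at $\mathbf x$ differ. □
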